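\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\de}{{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title[Exact conditions for the extended Hewitt formula]{Exact conditions for the extended Hewitt inversion formula and their role in fluctuation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\u adil\u a extended Hewitt's inversion formula to finite measures on the plane, for integrable test functions of bounded variation. We determine all integrable test functions for which the inversion integral converges for every such measure: their two one-sided Dirichlet integrals must converge boundedly. For bounded integrable functions with one-sided limits, we also find the weakest condition on the size of oscillations that can replace bounded variation. A further exact criterion covers measures whose first marginal has a density in $L^q$, $1\le q<\infty$. For $q=2$ and compactly supported test functions, it is an explicit logarithmic condition on the Fourier transform. We apply the results to harmonic measures of random walks.
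\end{abstract}

\maketitle

\section{Introduction}

Contour integrals for the fluctuations of a random walk are often derived from Hewitt's inversion formula \cite{Hewitt}. Spitzer \cite{Spitzer} treated the maxima of partial sums in this way, and Kingman \cite{Kingman} the busy period of a queue whose service times $B$ are independent of the inter-arrival times $A$. In order to admit dependence between $B$ and $A$, B\u adil\u a \cite{Badila} considered a finite complex measure $H$ on $\R^2$, its kernel $H(\de u,y)=H(\de u\times(-\infty,y])$, and the integrals
\[
I_T(f,H)=\frac1{2\pi i}\int_{-iT}^{iT}\Big\{\iint e^{\xi(u-y)}H(\de u,y)f(y)\,\de y\Big\}\de\xi,\qquad f\in L^1(\R).
\]
Theorem 1 of \cite{Badila} states that if $f$ also has bounded variation, then
\begin{equation}\label{inv}
\lim_{T\to\infty}I_T(f,H)=\frac12\int\big\{f_+(u)H(\de u,u+)+f_-(u)H(\de u,u-)\big\}
\end{equation}
with $f_\pm(u)=f(u\pm)$. We know of no later weakening of this hypothesis.

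Our aim is to replace bounded variation by conditions that are necessary as well as sufficient. Integrability of $f$, which gives $I_T$ its meaning, is assumed throughout. The limit in \eqref{inv} turns out to exist for all $H$ exactly when the one-sided Dirichlet integrals of $f$ converge boundedly. If the first marginal of $|H|$ is required to have a density in $L^q$, $1\le q<\infty$, the exact condition is that these integrals be bounded in the dual norm (Theorem \ref{main}). For bounded $f$ with one-sided limits we then give an explicit test, which is necessary and sufficient for \eqref{inv} to hold, for all $H$, for every integrable function that oscillates no more than $f$ (Theorem \ref{oscthm}).

The criteria show that dependence has a price. If $B$ and $A$ are independent exponential variables, their joint law satisfies \eqref{inv}, with $f_\pm=f$, for every compactly supported $f\in L^2$. For a suitable joint density with the same marginals, $I_T(f,H)$ is unbounded for a continuous, compactly supported $f$ with integrable Fourier transform.

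The closest analytic results concern Fourier series. Waterman \cite{W72} extended Jordan's test to functions of bounded harmonic variation, and oscillation sums like ours occur as upper bounds in \cite{W82}. Exact conditions are known for convergence after every change of variable \cite{GW}, and for uniform convergence in classes given by a modulus of continuity and a modulus of variation \cite{Chanturiya,EGHL}. Theorem \ref{oscthm} prescribes the oscillation separately on each interval, and its new part is the necessity. The main step towards Theorem \ref{main} is an inequality of Cotlar type. We follow the idea of factoring a truncated kernel through the full one, used for Calder\'on--Zygmund operators by Mateu and Verdera \cite{MV} and in \cite{MOPV}. Our operators are unbounded on $L^2$, and the factorization comes instead from the theory of Stieltjes functions.

Section \ref{s:inv} contains the inversion theorem and Section \ref{s:osc} the oscillation test. Random walks are treated in Section \ref{s:walk}. Section \ref{s:ex} gives examples and the critical moduli of continuity.

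\section{On the range of the inversion formula}\label{s:inv}

\subsection*{Preliminaries}
We write $\hat f(t)=\int e^{-itx}f(x)\,\de x$. For $T>0$ and $r\ge0$, put
\[
D^\pm_{T,r}f(u)=\int_r^\infty f(u\pm x)\frac{\sin Tx}{\pi x}\,\de x,\qquad D_T^\pm=D^\pm_{T,0}.
\]
We call $D_T^\pm f$ the one-sided Dirichlet integrals of $f$. A condition containing $\pm$ is imposed for both signs. By Fubini's theorem,
\[
I_T(f,H)=\int K_T\,\de H,\qquad K_T(u,v)=\int_v^\infty f(y)\frac{\sin T(y-u)}{\pi(y-u)}\,\de y .
\]
The functions $K_T$ and $D^\pm_{T,r}f$ are continuous and bounded by $T\|f\|_1/\pi$. In particular, if $I_T(f,H)$ converges, it is bounded for $T\ge1$. We have
\begin{equation}\label{split}
K_T(u,v)=\one_{\{v\le u\}}D_T^+f(u)+\one_{\{v<u\}}D_T^-f(u)+\rho_T(u,v),
\end{equation}
where $\rho_T(u,v)$ equals $D^+_{T,v-u}f(u)$ for $v>u$, equals $-D^-_{T,u-v}f(u)$ for $v<u$, and vanishes for $v=u$. By the Riemann--Lebesgue lemma, $\rho_T\to0$ pointwise. The measures $H(\de u,u+)$ and $H(\de u,u-)$ in \eqref{inv} are the first marginals of $\one_{\{v\le u\}}H$ and $\one_{\{v<u\}}H$.

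Let $\nu_H$ be the first marginal of $|H|$. For $1\le q<\infty$, let $\M_q$ consist of the finite measures $H$ for which $\nu_H$ has a density in $L^q$. This density lies in $E_q=L^1\cap L^q$, which we norm by $\max(\|\cdot\|_1,\|\cdot\|_q)$. The dual of $E_q$ is $L^p+L^\infty$, where $1/p+1/q=1$ \cite[Thm.~2.7.1]{BL}. Since $p>1$, the centred Hardy--Littlewood maximal operator $M$ is bounded on this space.

We use two more standard properties of $M$. If a kernel $\kappa$ satisfies $|\kappa|\le\theta$, with $\theta$ even and non-increasing on $(0,\infty)$, then $|\kappa*\varphi|\le\|\theta\|_1M\varphi$. If $\varphi\ge0$ is lower semicontinuous, as every maximal function is, then $\varphi\le M\varphi$ everywhere.

\begin{Theorem}[\textbf{Exact range of the inversion formula}]\label{main}
Let $f\in L^1(\R)$.

\smallskip\noindent
{\rm(a)} The limit of $I_T(f,H)$ exists for every finite complex measure $H$ if and only if
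\begin{equation}\label{D}
\sup_{T\ge1,\;u\in\R}|D_T^\pm f(u)|<\infty\quad\text{and}\quad f_\pm(u):=2\lim_{T\to\infty}D_T^\pm f(u)\ \text{ exists for every }u.
\end{equation}
In this case \eqref{inv} holds for every $H$, and $f_\pm(u)=f(u\pm)$ wherever the latter limit exists.

\smallskip\noindent
{\rm(b)} Let $1\le q<\infty$ and $1/p+1/q=1$. The following are equivalent:
\begin{itemize}
\item[(i)] $\sup_{T\ge1}|I_T(f,H)|<\infty$ for each absolutely continuous probability measure $H\in\M_q$;
\item[(ii)] $f\in L^p$, and \eqref{inv} holds with $f_\pm=f$ for every $H\in\M_q$;
\item[(iii)] the one-sided Dirichlet integrals satisfy
\begin{equation}\label{Dp}
\sup_{T\ge1}\|D_T^\pm f\|_{L^p+L^\infty}<\infty .
\end{equation}
\end{itemize}
\end{Theorem}

\begin{Remark}
For $f$ of bounded variation, \eqref{D} holds (see Example 1), and (a) gives Theorem 1 of \cite{Badila}. Neither \eqref{D} nor \eqref{Dp} mentions the truncations $D^\pm_{T,r}$, although a measure $H$ can select a different $r$ at each $u$. The main point of the proof is that the untruncated integrals control all truncations.
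\end{Remark}

The first lemma is modelled on a familiar property of subordinators: the part of the potential measure beyond a level is the convolution of the whole potential measure with the law of the position at first passage.

\begin{Lemma}\label{factor}
Let $\kappa_\lambda(x)=x^{-1}(1-e^{-\lambda x})\one_{\{x>0\}}$. For $0<\lambda<1$ we have $\kappa_\lambda=\mu_\lambda*\kappa_1$ almost everywhere, where $\mu_\lambda$ is a probability measure made up of an atom at $0$ and a non-increasing density on $(0,\infty)$.
\end{Lemma}

\begin{proof}
The Laplace transforms of $\kappa_\lambda$ and $\kappa_1$ are $\alpha$ and $\alpha+\beta$, where
\[
\alpha(s)=\int_0^\lambda\frac{\de t}{s+t},\qquad \beta(s)=\int_\lambda^1\frac{\de t}{s+t}.
\]
Their quotient $\Psi(s)=\log(1+\lambda/s)/\log(1+1/s)$ is holomorphic on $\C\setminus(-\infty,0]$ and positive on $(0,\infty)$, and $\Psi(0+)=1$. If $\operatorname{Im}s>0$, then $\arg(s+t)\in(0,\pi)$ decreases strictly in $t$, whence
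\[
-\pi<\arg\alpha(s)<-\arg(s+\lambda)<\arg\beta(s)<0 .
\]
So $\beta/\alpha$ lies in the upper half-plane, and $\Psi=(1+\beta/\alpha)^{-1}$ in the lower one.

A function holomorphic on $\C\setminus(-\infty,0]$, non-negative on $(0,\infty)$, and with non-positive imaginary part on the upper half-plane is a Stieltjes function \cite[Chs.~6--7]{SSV}. That is, $\Psi(s)=c+\int_{[0,\infty)}(s+t)^{-1}\tau(\de t)$ with $c\ge0$ and a positive measure $\tau$. Thus $\Psi$ is the Laplace transform of
\[
\mu_\lambda(\de x)=c\,\delta_0(\de x)+\Big(\int e^{-tx}\tau(\de t)\Big)\one_{\{x>0\}}\de x,
\]
whose mass is $\Psi(0+)=1$. Uniqueness of Laplace transforms finishes the proof.
\end{proof}

\begin{Lemma}\label{cotlar}
There is an absolute constant $C$ such that, for $f\in L^1$, $T>0$ and $u\in\R$,
\[
\sup_{r>0}|D^\pm_{T,r}f(u)|\le C\,M\big(M(|f|+|D_T^\pm f|)\big)(u).
\]
\end{Lemma}

\begin{proof}
By reflection and dilation we may take the minus sign and $T=1$. Put $\sigma(x)=x^{-1}\sin x\,\one_{\{x>0\}}$, $g=f*\sigma=\pi D_1^-f$ and $\Phi=M(|f|+|g|)$. Then $|g|\le\Phi\le M\Phi$. We must bound $f*(\sigma\one_{(r,\infty)})$ by $CM\Phi$. For $r\le1$ its modulus is at most $|g|+2Mf$.

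Let $r>1$ and $\lambda=1/r$. Considering $x\le r$ and $x>r$ separately, we find
\[
|\sigma(x)\one_{\{x>r\}}-\kappa_\lambda(x)\sin x|\le e\lambda e^{-\lambda|x|}.
\]
This difference contributes at most $2eMf$, so it suffices to estimate $f*(e^{\pm ix}\kappa_\lambda)$.

Consider first $\kappa_1$. From $\int_0^\pi\sin(x-t)\,\de t=-2\cos x$ we get
\[
e^{\pm ix}\kappa_1(x)=\pm i\sigma(x)-\tfrac12(\one_{[0,\pi]}*\sigma)(x)+O\big((1+x^2)^{-1}\big),\qquad x\in\R.
\]
Indeed, the three kernels are bounded and vanish for $x<0$. For $x\ge2\pi$ and $0\le t\le\pi$, both $\kappa_1(x)$ and $1/(x-t)$ equal $1/x+O(x^{-2})$. It follows that $|f*(e^{\pm ix}\kappa_1)|\le C\Phi$. By Lemma \ref{factor}, $e^{\pm ix}\kappa_\lambda=(e^{\pm ix}\mu_\lambda)*(e^{\pm ix}\kappa_1)$, and therefore
\[
|f*(e^{\pm ix}\kappa_\lambda)|\le C\mu_\lambda*\Phi\le2CM\Phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
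We begin with (b), where (ii) clearly implies (i).

Assume (i). The absolutely continuous members of $\M_q$ form a Banach space under the $E_q$-norm of the density of $\nu_H$. This space is spanned by its probability measures. By the uniform boundedness principle, the functionals $I_T(f,\cdot)$, $T\ge1$, have norms at most some $C$. Apply them to the density $w(u)\varepsilon^{-1}\one_{[c,c+\varepsilon]}(v-u)$ and let $\varepsilon\to0$. This gives
\[
\Big|\int w(u)K_T(u,u+c)\,\de u\Big|\le C\|w\|_{E_q},\qquad w\in E_q,\ c\in\R.
\]
The choice $c=0$ bounds $D_T^+f$ in $L^p+L^\infty$, and the limit $c\to-\infty$ bounds $D_T^+f+D_T^-f$. This proves (iii).

Assume (iii). For $w\in C_c^\infty$, integration by parts shows that $D_T^\mp w\to w/2$ pointwise and boundedly. Hence
\[
\int w\,D_T^\pm f\,\de u=\int f\,D_T^\mp w\,\de u\longrightarrow\frac12\int fw\,\de u.
\]
As $C_c^\infty$ is dense in $E_q$, \eqref{Dp} implies that $f\in L^p+L^\infty$ and that $\int wD_T^\pm f\to\frac12\int fw$ for all $w\in E_q$. An integrable function in $L^p+L^\infty$ belongs to $L^p$.

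Let $H\in\M_q$, and let $m$ be the density of $\nu_H$. The measures $H(\de u,u\pm)$ have densities dominated by $m$. So the integrals of the first two terms of \eqref{split} converge to the right side of \eqref{inv}. For the third term, $|\rho_T(u,v)|\le R_T(u):=\sup_{r>0,\pm}|D^\pm_{T,r}f(u)|$. By Lemma \ref{cotlar}, the family $(R_T)_{T\ge1}$ is bounded in $L^p+L^\infty$. Thus, uniformly in $T\ge1$,
\[
\nu_H\{R_T>N\}\le C/N,\qquad \int_{\{R_T>N\}}R_T\,\de\nu_H\le C\|m\one_{\{R_T>N\}}\|_{E_q}.
\]
The finite measure $m^q\de u$ is absolutely continuous with respect to $\nu_H$, so the last norm tends to $0$ as $N\to\infty$, uniformly in $T$. Hence $(\rho_T)$ is uniformly $|H|$-integrable. Since $\rho_T\to0$ pointwise, $\int\rho_T\,\de H\to0$, and (ii) follows.

We turn to (a). Suppose the limit exists for all $H$. Part (b) with $q=1$ and the continuity of $D_T^\pm f$ give the bound in \eqref{D}. By \eqref{split}, the point masses at $(u,u)$ and $(u,u-1)$ give the two limits. Conversely, \eqref{D} implies $f\in L^\infty$ by (b). Lemma \ref{cotlar} then bounds $\rho_T(u,v)$ uniformly in $u$, $v$ and $T\ge1$, and \eqref{inv} follows from \eqref{split} by dominated convergence. Finally,
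\[
\varepsilon\int_0^\infty e^{-\varepsilon T}D_T^\pm f(u)\,\de T=\frac1\pi\int_0^\infty f(u\pm x)\frac{\varepsilon}{\varepsilon^2+x^2}\,\de x .
\]
As $\varepsilon\to0$, the left side tends to $f_\pm(u)/2$. The right side tends to $f(u\pm)/2$ if this limit exists.
\end{proof}

For $q=2$ the criterion can be read off from $|\hat f|$.

\begin{Corollary}\label{spectral}
Let $f\in L^1\cap L^2$. If
\begin{equation}\label{logpot}
\sup_{T\ge1}\int|\hat f(t)|^2\log^2\Big|\frac{T+t}{T-t}\Big|\,\de t<\infty,
\end{equation}
then \eqref{inv} holds with $f_\pm=f$ for all $H\in\M_2$. If $f$ has compact support, \eqref{logpot} is also necessary.
\end{Corollary}

\begin{proof}
The operator $D_T^\pm$ is convolution with an $L^2$ kernel whose Fourier transform is
\[
\frac12\one_{\{|t|<T\}}\pm\frac i{2\pi}\log\Big|\frac{T+t}{T-t}\Big|.
\]
By Plancherel's theorem, \eqref{logpot} says that $D_T^\pm f$ is bounded in $L^2$, which implies \eqref{Dp} for $p=2$. For compactly supported $f$ the converse holds as well, because $|D_T^\pm f(u)|\le\|f\|_1/\operatorname{dist}(u,\supp f)$.
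\end{proof}

\section{The weakest condition on oscillations}\label{s:osc}

Let $\osc(f,J)=\sup_{x,y\in J}|f(x)-f(y)|$. Write $g\prec f$ if $\osc(g,J)\le\osc(f,J)$ for every compact interval $J$. Bounded variation passes from $f$ to such a $g$. So do bounded $p$-variation, bounded harmonic variation, and any bound on a modulus of continuity. We now find the weakest hypothesis of this kind under which \eqref{inv} holds. For $0<h\le1$, set
\[
\Omega_h^\pm(u)=\sum_{1\le k\le1/h}\frac1k\osc\big(f,\,u\pm[kh,(k+1)h]\big).
\]

\begin{Theorem}[\textbf{Oscillation test}]\label{oscthm}
Let $f$ be bounded and integrable, with one-sided limits at every point. Formula \eqref{inv} holds for every finite $H$ and every integrable $g\prec f$ in place of $f$, with $g_\pm(u)=g(u\pm)$, if and only if
\begin{equation}\label{O}
\sup_{u\in\R,\;0<h\le1}\Omega_h^\pm(u)<\infty\quad\text{and}\quad\lim_{h\to0}\Omega_h^\pm(u)=0\ \text{ for every }u.
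\end{equation}
\end{Theorem}

The oscillations of $f$ may be narrow spikes, placed without regard to the signs of $\sin Tx$. The next lemma turns them into a function that the Dirichlet integral detects.

\begin{Lemma}\label{hump}
There are an absolute integer $L\ge2$ and an absolute constant $c>0$ with the following property. Let $f$ be bounded, $h>0$ and $n\ge L$. Put $o_k=\osc(f,[kh,(k+1)h])$ and $o^*=\max_{L\le k\le n}o_k$. Then there are $T\in[\frac1{2h},\frac1h]$ and a real Borel function $g\prec6f$, vanishing outside $[Lh,(n+1)h]$, such that
\[
|g|\le2o^*,\qquad D_T^+g(0)\ge c\sum_{k=L}^n\frac{o_k}k-o^* .
\]
\end{Lemma}

\begin{proof}
By dilation take $h=1$, and write $J_k=[k,k+1]$. Choose a residue class modulo $L$ that carries at least the fraction $1/L$ of the sum. Keep only the indices in this class with $o_k>0$. Let $d_k$ be the integer power of $2$ with $d_k\le o_k<2d_k$. Define $\theta_k$ to be $0$ to the left of $J_k$, to be $d_k$ to its right, and
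\[
\theta_k(x)=\min\{d_k,\osc(f,[k,x])\},\qquad x\in J_k.
\]
This function is non-decreasing, and $\theta_k\prec f$ by subadditivity of the oscillation.

For each value $d$, list the indices with $d_k=d$ in increasing order and group them into consecutive pairs $k<l$, leaving at most one unpaired. Consider
\[
g=\sum_{\text{pairs}}\epsilon_{kl}(\theta_k-\theta_l),\qquad\epsilon_{kl}=\pm1.
\]
The terms with a given $d$ have disjoint supports, so their sum has modulus at most $d$. Thus $|g|\le2o^*$. Let $J$ be a compact interval and $o=\osc(f,J)$. The values $d\le o$ contribute at most $\sum_{d\le o}2d\le4o$ to $\osc(g,J)$. If $d_k>o$, then $J_k\not\subset J$, so $\theta_k$ is constant on $J$ unless $J_k$ contains an endpoint of $J$. This happens for at most two indices, each contributing at most $o$. Hence $g\prec6f$ for all choices of signs.

It remains to choose $T$ and the signs. Let $P_k=\de\theta_k/d_k$, a probability measure on $J_k$. Integrate by parts and use $\int_y^\infty t^{-1}\sin t\,\de t=y^{-1}\cos y+O(y^{-2})$. For a pair $k<l$ and $T\in[\frac12,1]$ we obtain
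\[
\frac{\pi Tk}{d_k}D_T^+(\theta_k-\theta_l)(0)=\int\cos Tx\,P_k(\de x)-\frac kl\int\cos Tx\,P_l(\de x)+O(1/L).
\]
Multiply by $\cos Tk$ and average over $T\in[\frac12,1]$, using
\[
2\cos Tx\cos Tk=\cos T(x-k)+\cos T(x+k).
\]
The first integral gives at least $\frac12\cos1-O(1/L)$. The second gives $O(1/L)$, since $x-k\ge L$ on $J_l$. All implied constants are absolute, and $\frac12\cos1>\frac14$. We can therefore fix $L$ so that the average of $|D_T^+(\theta_k-\theta_l)(0)|$ is at least
\[
\frac{d_k}{4\pi k}\ge\frac1{8\pi}\Big(\frac{d_k}k+\frac{d_l}l\Big).
\]
Sum over the pairs, take a $T$ at which the sum is at least its average, and choose the signs to make each term of $D_T^+g(0)$ non-negative. The unpaired indices satisfy $\sum d_k\le2o^*$. The lemma follows with $c=1/(16\pi L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oscthm}]
\emph{Sufficiency.} Every integrable $g\prec f$ inherits the hypotheses on $f$, including \eqref{O}, so we only treat $f$. We use Lebesgue's shift by half a period (cf.\ \cite[Ch.~II]{Zygmund}). Let $T\ge\pi$, $h=\pi/T$, $\varphi(x)=f(u\pm x)$ and $j\ge1$. In the integral defining $D^\pm_{T,jh}f(u)$, substitute $x+h$ for $x$ on $[(j+1)h,\infty)$, and add the result to the original expression. This yields
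\begin{equation}\label{leb}
2\pi|D^\pm_{T,jh}f(u)|\le\frac1{jh}\int_{jh}^{(j+1)h}|\varphi|\,\de x+h\int_{jh}^\infty\frac{|\varphi|}{x^2}\,\de x+\int_{h}^\infty\frac{|\varphi(x+h)-\varphi(x)|}x\,\de x .
\end{equation}
The first two terms add up to at most $2\sup|f|/j$. Splitting the third at $x=1$, we bound it by
\[
3\Omega_h^\pm(u)+4h\sup|f|+\|f(\cdot+h)-f\|_1 .
\]
By \eqref{O}, this is uniformly bounded and tends to $0$ for each $u$. The remaining part of $D_T^\pm f(u)$ is $\int_0^{j\pi}\varphi(x/T)\frac{\sin x}{\pi x}\,\de x$. Taking $j=1$ gives the bound in \eqref{D}; the range $1\le T\le\pi$ is trivial. Letting $T\to\infty$ and then $j\to\infty$ gives $D_T^\pm f(u)\to f(u\pm)/2$. Now apply Theorem \ref{main}(a).

\emph{Necessity of the bound.} The integrable $g$ with $g\prec Nf$ for some $N\ge0$ form a Banach space under the norm $\|g\|_1+\sup|g|+\inf N$. By Theorem \ref{main}(a) and the uniform boundedness principle, the functionals $g\mapsto D_T^\pm g(u)$, for $T\ge1$ and $u\in\R$, have bounded norms. For $h\le1/L$, apply Lemma \ref{hump} with $n=\lfloor1/h\rfloor$, after a translation and possibly a reflection. The functions it provides have bounded norms in our space. So the terms of $\Omega_h^\pm(u)$ with $k\ge L$ have a uniformly bounded sum. The others contribute at most $2L\sup|f|$.

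\emph{Necessity of the limit.} Take $u=0$ and the plus sign. For any fixed $N$ and $\delta>0$,
\begin{equation}\label{middle}
\text{the terms of $\Omega_h^+(0)$ with $k<N$ or $(k+1)h>\delta$ have sum $o(1)$ as $h\to0$.}
\end{equation}
For the first group this holds because $f(0+)$ exists. For small $h$ the second group is at most $(2h/\delta)\sum_{k\le1/h}o_k$. This tends to $0$ because a function with one-sided limits is Riemann integrable on $[0,2]$.

Suppose that $\limsup_{h\to0}\Omega_h^+(0)>2\varepsilon>0$. Choose $\delta_1<1$ with $\osc(f,(0,\delta_1])\le c\varepsilon$. Given $\delta_j\le\delta_1$, by \eqref{middle} and Lemma \ref{hump} there are arbitrarily small $h_j$, together with $T_j\in[\frac1{2h_j},\frac1{h_j}]$ and $g_j\prec6f$ vanishing outside $[Lh_j,\delta_j]$, such that
\[
|g_j|\le2c\varepsilon,\qquad D_{T_j}^+g_j(0)\ge c\varepsilon.
\]
By the Riemann--Lebesgue lemma we can take $h_j$ so small that $|D^+_{T_j}(g_1+\dots+g_{j-1})(0)|\le1/j$. Then put $\delta_{j+1}=h_j/j$.

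The $g_j$ have disjoint supports. Hence $g=\sum g_j$ is bounded and integrable, and $g\prec12f$, since at most two terms contribute to a difference $g(x)-g(y)$. In particular $g(0+)$ exists, and it equals $0$ because $g(h_j)=0$. The terms after the $j$th contribute at most $2c\varepsilon T_j\delta_{j+1}\le2c\varepsilon/j$ to $D^+_{T_j}g(0)$ in modulus. So $\liminf_jD^+_{T_j}g(0)\ge c\varepsilon$, and \eqref{inv} fails for $g/12$ and the point mass at $(0,0)$.
\end{proof}

\section{The harmonic measures of a random walk}\label{s:walk}

Let $(B_i,A_i)$ be independent vectors with a common law $F$ on $[0,\infty)^2$. Put $b_n=\sum_{i\le n}B_i$ and $S_n=\sum_{i\le n}(B_i-A_i)$. In fluctuation theory the inversion formula is applied to the harmonic measures
\[
H_z=\sum_{n\ge1}\frac{z^n}nF^{*n},\qquad|z|<1,
\]
for which it reads
\begin{equation}\label{walk}
\lim_{T\to\infty}I_T(f,H_z)=\sum_{n\ge1}\frac{z^n}{2n}\,\mathbb E\big[f_+(b_n)\one_{\{S_n\ge0\}}+f_-(b_n)\one_{\{S_n>0\}}\big].
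\end{equation}
The busy period formula of \cite{Badila} rests on the case $f(y)=e^{-sy}\one_{\{y\ge0\}}$, written for the complementary events. One might hope that measures of this special form admit more test functions. For $f$ with compact support in $(0,\infty)$, they do not.

\begin{Theorem}\label{walkthm}
Let $f\in L^1$, $1\le q<\infty$ and $1/p+1/q=1$. Under \eqref{D}, formula \eqref{walk} holds for every $F$. Under \eqref{Dp}, it holds with $f_\pm=f$ for every $F\in\M_q$.

Conversely, let $f$ have compact support in $(0,\infty)$, and fix $z\in(0,1)$. If $I_T(f,H_z)$ converges for every $F$, then \eqref{D} holds. If it converges for every $F\in\M_q$, then \eqref{Dp} holds.
\end{Theorem}

\begin{proof}
By Young's inequality, $F\in\M_q$ implies $H_z\in\M_q$. The direct statements thus follow from Theorem \ref{main}.

For the converse, let $G$ be a positive measure of small mass on the quadrant. In the convolution algebra, with unit $\delta_0$, form the positive measures
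\[
Q_1=\sinh G,\qquad Q_2=e^G*(\cosh G-\delta_0).
\]
They satisfy $\delta_0-Q_1=(\delta_0-Q_2)*e^{-G}$. If $\|G\|$ is small enough, then $\|Q_i\|\le z$, and we may take logarithms as power series to get
\[
G=\sum_{n\ge1}\frac1n\big(Q_1^{*n}-Q_2^{*n}\big).
\]
Let $\supp f\subset(0,R)$, and let $U$ be the uniform law on $[0,1]\times[R,R+1]$. Then $F_i=Q_i/z+(1-\|Q_i\|/z)U$, $i=1,2$, are probability laws, and they lie in $\M_q$ if $G$ does. In the expansion of $F_i^{*n}$, every term containing $U$ is carried by $\{v\ge R\}$, where $K_T=0$. Hence $I_T(f,G)$ is the difference of the values of $I_T(f,H_z)$ for $F_1$ and $F_2$, and so it converges.

By linearity, $I_T(f,H)$ converges for all finite $H$ on the quadrant, respectively for all those in $\M_q$. The restriction to the quadrant can be dropped. On $\{u<0\}$ the kernel $K_T$ tends to $0$ boundedly, because $u$ stays away from $\supp f$. On $\{u\ge0\}$ we may replace $v$ by $\max(v,0)$, which leaves $K_T$ unchanged and does not increase $\nu_H$. Theorem \ref{main} completes the proof.
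\end{proof}

\section{Examples}\label{s:ex}

\textbf{Example 1} (Variation and continuity) The harmonic variation of $f$ is the supremum of $\sum_k\osc(f,J_k)/k$ over finite sequences of non-overlapping compact intervals. It is at most the total variation. If it is finite, then $f$ is bounded, has one-sided limits, and satisfies the bound in \eqref{O}. The limit in \eqref{O} holds too. Otherwise \eqref{middle} would give infinitely many blocks of terms, each with sum above a fixed $\varepsilon>0$, on disjoint intervals and with disjoint ranges of indices. Concatenating them would make the harmonic variation infinite. So \eqref{inv} holds for all $H$ and all integrable $f$ of bounded harmonic variation.

Condition \eqref{O} also holds when the modulus of continuity of $f$ is $o(1/\log(1/h))$, and it is preserved under sums.

\medskip
\textbf{Example 2} (Rough test functions) Let $1<p\le\infty$, $f\in L^1\cap L^p$, and
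\[
\|f(\cdot+h)-f\|_p=O\big(1/\log(1/h)\big),\qquad h\to0.
\]
Then \eqref{Dp} holds, and hence so does \eqref{inv} on $\M_q$. To see this, use \eqref{leb} with $j=1$. By Minkowski's inequality its first two terms, and the part of $D_T^\pm f$ coming from $0<x<h$, have $L^p$-norm at most $C\|f\|_p$. In the last term, the range $h<x<1$ has $L^p$-norm at most $\log(1/h)\|f(\cdot+h)-f\|_p$, and the range $x>1$ is bounded pointwise by $2\|f\|_1$. For $p<\infty$ such an $f$ need not be bounded or have one-sided limits.

\medskip
To show that these logarithms cannot be avoided, we need a necessary condition that applies even when both marginals are prescribed.

\begin{Proposition}\label{decay}
Let $f\in L^2$ have compact support in a bounded open interval $J$.
\begin{itemize}
\item[(a)] If $I_T(f,H)$ converges for all finite $H$, then $\hat f(t)=o(1/\log t)$ as $t\to\infty$.
\item[(b)] Let $m_1\in L^2$ and $m_2$ be probability densities, both at least $c_0>0$ on $J$. Their product law satisfies \eqref{inv} with $f_\pm=f$. If $I_T(f,H)$ is bounded for every absolutely continuous law $H$ with marginal densities $m_1,m_2$, then $\hat f(t)=O(1/\log t)$.
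\end{itemize}
\end{Proposition}

\begin{proof}
Take $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$ and $\chi=1$ on $\supp f$. Then
\[
W_T:=\int\chi(u)e^{-iTu}D_T^+f(u)\,\de u=\int f(y)e^{-iTy}\int_0^\infty\chi(y-x)\frac{e^{2iTx}-1}{2\pi ix}\,\de x\,\de y .
\]
For $y\in\supp f$, the functions $(\chi(y-x)-\one_{\{x\le1\}})/x$ are bounded in $L^1(0,\infty)$. Moreover $\int_0^1x^{-1}(e^{2iTx}-1)\,\de x+\log T$ has a finite limit. So the inner integral equals $\frac i{2\pi}\log T$ plus a boundedly convergent function of $y$. By dominated convergence and the Riemann--Lebesgue lemma,
\begin{equation}\label{W}
W_T=\frac{i\log T}{2\pi}\hat f(T)+o(1).
\end{equation}
In case (a), $D_T^+f$ converges boundedly by Theorem \ref{main}, so $W_T\to0$ for the same two reasons. This proves (a).

For the product law, $I_T(f,H)$ is the integral of $m_1$ against the partial Fourier integral of $f(y)\int_{-\infty}^ym_2$. Formula \eqref{inv} then follows from Plancherel's theorem.

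Now consider the Banach space of functions $\eta$ on $J^2$ for which both marginal densities of $|\eta|$ are bounded, normed by the larger of their $L^\infty$-norms. Let $\eta\ge0$ have norm at most $c_0/2$, marginals $\eta_1,\eta_2$ and mass $\alpha$. Then $\alpha\le\frac12$, and
\[
\eta+(1-\alpha)^{-1}(m_1-\eta_1)\otimes(m_2-\eta_2)
\]
is a probability density with marginals $m_1,m_2$. By the hypothesis and the product case, $I_T(f,\eta)$ is bounded. By linearity and the uniform boundedness principle, it is bounded uniformly for $T\ge1$ and $\eta$ in the unit ball. Take $\eta(u,v)=\chi(u)e^{-iTu}\varepsilon^{-1}\one_{[0,\varepsilon]}(v-u)$ and let $\varepsilon\to0$. Then $W_T$ is bounded, and \eqref{W} gives (b).
\end{proof}

\textbf{Example 3} (Critical moduli of continuity) Let $\omega\not\equiv0$ be continuous, non-decreasing and subadditive, with $\omega(0)=0$. Put $\gamma=\limsup_{h\to0}\omega(h)\log(1/h)$. Let $C_c^\omega$ be the class of compactly supported functions with modulus of continuity $O(\omega)$. Then:
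\begin{itemize}
\item \eqref{inv} holds for all $f\in C_c^\omega$ and all finite $H$ if and only if $\gamma=0$;
\item for any $1\le q<\infty$, it holds for all $f\in C_c^\omega$ and all $H\in\M_q$ if and only if $\gamma<\infty$.
\end{itemize}
Sufficiency is contained in Examples 1 and 2. Suppose $\gamma>0$. Choose $t_n\uparrow\infty$ such that $\omega_n=\omega(1/t_n)$ satisfies $\omega_n\log t_n\to\gamma$. After passing to a subsequence, $\omega_{n+1}\le\omega_n/2$ and $t_{n+1}\omega_{n+1}\ge2t_n\omega_n$. Take $\psi\in C_c^\infty(-1,1)$ with $\hat\psi\ge0$ and $\hat\psi(0)=1$, and set
\[
f(x)=\psi(x-1)\sum_n\omega_ne^{it_n(x-1)} .
\]
Subadditivity gives $th\,\omega(1/t)\le2\omega(h)$ for $th\le1$. Hence $\sum_n\omega_n\min(2,t_nh)\le8\omega(h)$. Since also $h=O(\omega(h))$ as $h\to0$, we have $f\in C_c^\omega$. Furthermore $|\hat f(t_n)|\ge\omega_n$. By Proposition \ref{decay}(a), $I_T(f,H)$ diverges for some $H$. If $\gamma=\infty$, part (b) with $J=(0,2)$ shows that $I_T(f,H)$ is unbounded for some absolutely continuous law with standard exponential marginals. Such a law lies in every $\M_q$.

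\medskip
\textbf{Concluding remarks}
The function in Example 3 is continuous and has $\hat f\in L^1$. By Fubini's theorem it satisfies Hewitt's one-dimensional formula for every finite measure on the line. The extended formula therefore admits strictly fewer test functions than the original one, although the two cannot be told apart among functions of bounded variation.

Theorem \ref{main}(b) excludes $q=\infty$, where our proof would need $M$ to be bounded on $L^1$. For bounded marginal densities, \eqref{Dp} with any $p>1$ is sufficient, and Proposition \ref{decay}(b) gives a necessary condition for compactly supported $f\in L^2$. We have not obtained an exact criterion of the form \eqref{Dp} in that case.

\end{document}
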